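\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ci}[2]{\langle #1,\,#2\rangle}
\newcommand{\im}{\operatorname{im}}

\begin{document}

\title{On the Conditional Independence Implication Problem:\\ One Omitted Variable Makes It Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional independence (CI) statement is saturated if it mentions every variable. For such statements, implication relative to discrete probability measures is decided by an inclusion between semi-lattices. We show that implication becomes undecidable once each antecedent may omit a single variable. This holds even if (1) the consequence is saturated, (2) every statement conditions on all but at most nine variables, so that all semi-lattices have bounded size, and (3) the implication is known to be valid for embedded multivalued dependencies. Relative to uniform measures on vector spaces, in contrast, the same problem is shown to be decidable. The proof therefore needs a different mechanism from earlier undecidability proofs. It recovers a perfect quantum strategy for a linear system game from the log odds ratios of an ordinary probability measure.
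\end{abstract}

\section{Introduction}

Probabilistic models are commonly specified by conditional independence (CI) assumptions, and one needs to know what else these assumptions entail. The \emph{CI implication problem} asks whether every discrete probability measure that satisfies given antecedents also satisfies a given consequence. It is well understood for \emph{saturated} statements, which mention all variables. Here the semi-graphoid axioms are complete (Geiger and Pearl~\cite{GP}). Niepert, Van Gucht, and Gyssens~\cite{NVG} attached a semi-lattice to each CI statement and proved that inclusion of semi-lattices is necessary for implication in general, and sufficient for saturated statements. Decidability was later extended to arbitrary consequences of saturated antecedents (Gyssens, Niepert, and Van Gucht~\cite{GNV}) and to antecedents that include functional dependencies (Kenig and Suciu~\cite{KS}).

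The unrestricted problem, on the other hand, is undecidable (Li~\cite{Li}; K\"uhne and Yashfe~\cite{KY}), and it remains so for antecedents given by two Bayesian networks (Li~\cite{Li2}). These reductions use statements that omit an unbounded number of variables. They leave open how far the theory of saturated statements extends. One might expect it to survive when each statement omits only a few variables, and all the more so when the semi-lattices involved are small.

We prove that it does not survive the omission of one variable. Call a statement \emph{almost saturated} if it omits at most one variable. We show that implication from almost saturated antecedents is undecidable, even if (1) the consequence is saturated, (2) every statement conditions on all but at most nine variables, and (3) the implication is valid when the statements are read as embedded multivalued dependencies. Thus implication from antecedents that omit at most $d$ variables each is decidable if and only if $d=0$.

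The proofs in \cite{Li,KY}, like Herrmann's proof for database dependencies~\cite{He}, encode a word problem in a configuration of random variables, and they obtain counter-models from finite abelian groups or vector spaces. We show that implication from almost saturated antecedents is \emph{decidable} relative to uniform measures on vector spaces. No reduction that relies on such counter-models can therefore give our theorem. We work instead with the numerical values of the probabilities. The variables are divided into a left and a right half. Seven statements taken from the Fano plane make the support of each half closed under certain operations. These operations act linearly on the log odds ratios between the two halves, and saturated statements impose equations on the resulting operators. The equations describe perfect quantum strategies for linear system games (Cleve and Mittal~\cite{CM}), whose existence in finite dimension is undecidable (Slofstra~\cite{Sl}).

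\section{Almost Saturated CI Statements}

Let $S$ be a finite set of variables. We write $AB$ for $A\cup B$ and identify a variable with its singleton. A \emph{measure} is a probability measure on a product of finite domains, one for each variable. The domains are not fixed in advance. Elements of the product are called \emph{points}, and those of positive probability form the \emph{support}.

\begin{definition}
A \emph{CI statement} is an expression $I(A,B|C)$ with $A,B,C\subseteq S$ pairwise disjoint. A measure $P$ \emph{satisfies} it if
$P(\mathbf c)P(\mathbf a,\mathbf b,\mathbf c)=P(\mathbf a,\mathbf c)P(\mathbf b,\mathbf c)$
for all values $\mathbf a,\mathbf b,\mathbf c$ of $A,B,C$. A \emph{counter-model} for a set of statements $\mathcal C$ and a statement $c$ is a measure that satisfies $\mathcal C$ but not $c$. We write $\mathcal C\models c$ if there is none.
\end{definition}

\begin{definition}
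The statement $I(A,B|C)$ \emph{omits} the variables in $S-ABC$. It is \emph{saturated} if it omits none and \emph{almost saturated} if it omits at most one. Its \emph{width} is $|S-C|$. We use the abbreviations
\[
\ci{A}{B}=I(A,B\,|\,S-AB),\qquad \ci{A}{B}_h=I(A,B\,|\,S-ABh).
\]
\end{definition}

The semi-lattice $\mathcal L(A,B|C)$ of \cite{NVG} consists of the sets $U\supseteq C$ that contain neither $A$ nor $B$. A statement of width $m$ thus has a semi-lattice with at most $2^m$ elements. We will use three elementary facts about satisfaction.

\begin{lemma}\label{lem-basic}
Let $P$ be a measure.
\begin{enumerate}
\item[(1)] Suppose that $P$ satisfies $I(A,B|C)$ and that two support points agree on $C$. Then some support point agrees with the first on $AC$ and with the second on $BC$.
\item[(2)] $P$ satisfies $I(A,B|C)$ if and only if, for all values,
\[
P(\mathbf a,\mathbf b,\mathbf c)\,P(\tilde{\mathbf a},\tilde{\mathbf b},\mathbf c)
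=P(\mathbf a,\tilde{\mathbf b},\mathbf c)\,P(\tilde{\mathbf a},\mathbf b,\mathbf c).
\]
\item[(3)] Satisfaction of $I(A,B|C)$ is preserved when $P$ is multiplied by a positive function of one variable in $ABC$ and normalized.
\end{enumerate}
\end{lemma}

\begin{proof}
The statement holds if and only if, for each $\mathbf c$, the matrix $(P(\mathbf a,\mathbf b,\mathbf c))_{\mathbf a,\mathbf b}$ has rank at most one. All three claims follow.
\end{proof}

The property in (1) says that the support, viewed as a database relation, satisfies $I(A,B|C)$ as an \emph{embedded multivalued dependency}. We call an application of it an \emph{exchange}. An exchange gives no control over the values of the omitted variables.

\begin{definition}
A measure is \emph{linear} if the domains are vector spaces $E_a$, $a\in S$, over one finite field, and the measure is uniform on a subspace $N$ of $\bigoplus_{a\in S}E_a$. For $F\subseteq S$, let $N_F$ be the space of vectors in $N$ that vanish outside $F$.
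\end{definition}

\begin{lemma}\label{lem-linear}
Let $D=S-ABC$. The uniform measure on $N$ satisfies $I(A,B|C)$ if and only if $N_{ABD}=N_{AD}+N_{BD}$.
\end{lemma}

\begin{proof}
Given a value of $C$, the variables $AB$ are uniform on a coset of the projection of $N_{ABD}$ to $AB$. Hence $A$ and $B$ are conditionally independent if and only if this projection contains $(\mathbf a,0)$ whenever it contains $(\mathbf a,\mathbf b)$. This is the stated equality.
\end{proof}

\section{Operator Systems}

We now describe the problem from which we reduce.

\begin{definition}
An \emph{operator system} $\Sigma$ consists of a finite non-empty set $\Lambda$ of \emph{literals}, partitioned into pairs $\{i,\bar i\}$, and a set of triples $(i,j,k)\in\Lambda^3$. A \emph{solution} is a family of linear operators $T_i$, $i\in\Lambda$, on a non-zero finite-dimensional real vector space, such that
\[
T_i^2=1,\qquad T_{\bar i}=-T_i
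\]
for every literal $i$, and $T_i=T_kT_j$ for every triple $(i,j,k)$.
\end{definition}

\begin{lemma}\label{lem-finite}
A solvable operator system has a solution by orthogonal operators that generate a finite group.
\end{lemma}

\begin{proof}
The operators of a solution generate a linear group that contains $-1=T_iT_{\bar i}$. Finitely generated linear groups are residually finite (Mal'cev~\cite{Ma}), so this group has a finite quotient in which the image $\varepsilon$ of $-1$ is non-trivial. The element $\varepsilon$ is central and of order two. Its $(-1)$-eigenspace in the real regular representation of the quotient is therefore non-zero and invariant. The images of the $T_i$ act orthogonally on this eigenspace and satisfy all the equations.
\end{proof}

Consider a finite system of linear equations $\sum_{m\in K_e}\gamma_m=b_e$ over $\mathbb F_2$, indexed by $e$. Its \emph{solution group} has a generator $\gamma_m$ for each unknown and a central generator $J$. The relations say that every generator squares to the identity, that generators occurring in a common equation commute, and that $\prod_{m\in K_e}\gamma_m=J^{b_e}$ for each $e$.

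\begin{theorem}[{Slofstra \cite[Corollary~1.4 and Theorem~3.2]{Sl}}]\label{thm-slofstra}
It is undecidable, given a linear system over $\mathbb F_2$, whether $J$ is non-trivial in some finite-dimensional unitary representation of its solution group.
\end{theorem}

\begin{corollary}\label{cor-systems}
It is undecidable whether an operator system has a solution.
\end{corollary}

\begin{proof}
Given a linear system with at least one equation, introduce literals $K$ and $\bar K$ for each set $K$ contained in some $K_e$. For all subsets $K,K^*$ of a common $K_e$, take the triple that expresses $T_{K\triangle K^*}=T_KT_{K^*}$. These triples force $T_\emptyset=1$. Add the equation $T_{K_e}=T_\emptyset T_\emptyset$ if $b_e=0$, and $T_{K_e}=T_\emptyset T_{\bar\emptyset}$ if $b_e=1$. Under the correspondence $T_K=\prod_{m\in K}\gamma_m$, this operator system is solvable if and only if the solution group has a non-zero finite-dimensional real representation with $J=-1$.

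If it is solvable, then Lemma~\ref{lem-finite} and complexification give a unitary representation with $J=-1$. Conversely, a unitary representation in which $J$ is non-trivial can be restricted to the $(-1)$-eigenspace of $J$ and regarded as a real representation.
\end{proof}

\section{Encoding Operator Systems by CI Statements}

Let $\Sigma$ be an operator system. The \emph{left variables} are $x_0,x_1,x_2,x_3$, together with $u_i,v_i,w_i$ for each literal $i$. The \emph{right variables} are primed copies of these, and $F'$ denotes the copy of a set $F$ of left variables. The set $S$ consists of the left variables, the right variables, and two further variables $s$ and $t$. We put
\[
X=x_0x_1x_2x_3,\qquad U_i^-=x_0x_1u_i,\qquad U_i^+=x_2x_3u_i,
\]
and $\mathcal F=\{X\}\cup\{U_i^-\mid i\in\Lambda\}$.

\begin{definition}
The set $\mathcal C_\Sigma$ consists of the statements in Figure~\ref{fig-statements}, and $c_\Sigma$ is the statement $\ci{X}{X'}$.
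\end{definition}

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|llll|}
\hline
\multicolumn{4}{|l|}{\textbf{Fano statements}, for each literal $i$, and their primed copies}\\
(F1) & $\ci{x_0x_1}{x_2x_3}_{u_i}$ & (F5) & $\ci{x_1x_3}{u_iw_i}_{v_i}$\\
(F2) & $\ci{x_0x_2}{x_1x_3}_{v_i}$ & (F6) & $\ci{x_0}{u_iv_i}$\\
(F3) & $\ci{x_0x_3}{x_1x_2}_{w_i}$ & (F7) & $\ci{u_i}{x_1x_3v_i}$\\
(F4) & $\ci{x_1u_i}{x_2v_i}_{x_0}$ & & \\
\hline
\multicolumn{4}{|l|}{\textbf{Rectangle statements}, for all $F_1,F_2\in\mathcal F$}\\
(R) & \multicolumn{3}{l|}{$\ci{F_1}{F_2'}_s$,\quad $\ci{F_1}{F_2'}_t$,\quad $\ci{s}{t}$}\\
\hline
\multicolumn{4}{|l|}{\textbf{Equation statements}}\\
(E1) & \multicolumn{3}{l|}{$\ci{U_i^-}{(U_i^+)'}$,\quad $\ci{U_i^+}{(U_i^-)'}$\quad for each literal $i$}\\
(E2) & \multicolumn{3}{l|}{$\ci{U_i^-}{(U_{\bar i}^-)'}$,\quad $\ci{U_i^+}{(U_{\bar i}^+)'}$\quad for each literal $i$}\\
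(E3) & \multicolumn{3}{l|}{$\ci{u_iu_j}{(U_k^+)'}$,\quad $\ci{u_iu_{\bar j}}{(U_k^-)'}$\quad for each triple $(i,j,k)$}\\
\hline
\end{tabular}
\caption{\label{fig-statements}The antecedents $\mathcal C_\Sigma$.}
\end{figure}

All these statements are almost saturated. The largest width is nine, attained by $\ci{X}{X'}_s$ and $\ci{X}{X'}_t$. The triples of $\Sigma$ enter only through the saturated statements (E3).

The Fano and rectangle statements serve to shape the support. The first group replaces a pair of support points that differ only on $X$ by a second such pair, in which the values of $x_0x_1$ have been swapped.

\begin{lemma}\label{lem-fano}
Let $P$ satisfy (F1)--(F7) for the literal $i$, and consider two support points that agree outside $X$. Write them as $(0000;000)$ and $(1111;000)$, listing the values of $(x_0x_1x_2x_3;u_iv_iw_i)$. Then there is a value $\alpha$ of $u_i$ such that
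\[
(1100;\alpha00)\quad\text{and}\quad(0011;\alpha00)
\]
are support points, with all unlisted variables unchanged.
\end{lemma}

Here $0$ and $1$ merely name the values in the two given points. They need not be distinct.

\begin{proof}
Exchanges between the two given points, using (F1) in both directions and then (F2) and (F3), yield support points
\[
p_1=(1100;\alpha00),\quad p_2=(0011;\beta00),\quad p_3=(1010;0\gamma0),\quad p_4=(0110;00\delta)
\]
for some values $\alpha,\beta,\gamma,\delta$. We make four more exchanges, writing $?$ for an unknown value:
\[
\begin{array}{lll}
\text{(F4):} & x_1u_i\text{ from }p_1,\ \ x_2v_i\text{ from }p_3, & p_5=(?110;\alpha\gamma0),\\
\text{(F5):} & x_1x_3\text{ from }p_4,\ \ u_iw_i\text{ from }p_2, & p_6=(0110;\beta?0),\\
\text{(F6):} & x_0\text{ from }p_6,\ \ u_iv_i\text{ from }p_5, & p_7=(0110;\alpha\gamma0),\\
\text{(F7):} & u_i\text{ from }p_7,\ \ x_1x_3v_i\text{ from }p_2, & p_8=(0011;\alpha00).
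\end{array}
\]
Among the seven listed variables, these statements condition on $x_3w_i$, $x_0x_2$, $x_1x_2x_3w_i$, and $x_0x_2w_i$, respectively. In each case the two points used agree there. The required points are $p_1$ and $p_8$.
\end{proof}

The point of the lemma is that the same value $\alpha$ occurs twice. This is a form of the classical fact that the Fano configuration forces characteristic two.

The rectangle statements are instances of a rule that holds for embedded multivalued dependencies but fails for probabilistic independence (Studen\'y~\cite{St}; see also Wong, Butz, and Wu~\cite{WBW}). We need both of these properties: the rule makes the support rectangular and still allows dependence on it.

\begin{lemma}\label{lem-rect}
Let $P$ satisfy (R) and let $F_1,F_2\in\mathcal F$. If two support points agree outside $F_1F_2'$, then the point obtained from the first by taking the values of $F_2'$ from the second is in the support.
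\end{lemma}

\begin{proof}
An exchange with $\ci{F_1}{F_2'}_s$ gives a support point that equals the required point except possibly at $s$. An exchange with $\ci{F_1}{F_2'}_t$ gives one that equals it except possibly at $t$. An exchange between these two with $\ci{s}{t}$ gives the required point.
\end{proof}

\section{Correctness of the Encoding}

We prove that $\mathcal C_\Sigma$ and $c_\Sigma$ have a counter-model exactly when $\Sigma$ has a solution.

\subsection{From Counter-Models to Solutions}

In the following proof, an operation on the left half is traded for the same operation on the right half. This step is modeled on the analysis of perfect strategies by Cleve and Mittal~\cite{CM}. A matrix of log odds ratios takes the place of the entangled state.

\begin{proposition}\label{prop-forward}
If $\mathcal C_\Sigma\not\models c_\Sigma$, then $\Sigma$ has a solution.
\end{proposition}

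\begin{proof}
Let $P$ be a counter-model. Write points as $(l,r,\sigma)$, where $l$, $r$, and $\sigma$ are values of the left variables, the right variables, and $st$. By Lemma~\ref{lem-basic}(2), there are points $(l_0,r_0,\sigma)$ and $(l_1,r_1,\sigma)$ that agree outside $XX'$ and satisfy
\begin{equation}\label{eq-violate}
P(l_0,r_0,\sigma)P(l_1,r_1,\sigma)>P(l_0,r_1,\sigma)P(l_1,r_0,\sigma).
\end{equation}
The two points on the left are in the support, and by Lemma~\ref{lem-rect} so are the other two. From now on $\sigma$ is fixed and dropped from the notation.

\emph{A rectangle in the support.} Call two left values adjacent if they agree outside some $F\in\mathcal F$, and define adjacency of right values in the same way. Let $L$ be the connected component of $l_0$ in $\{l\mid P(l,r_0)>0\}$. Let $R$ be the connected component of $r_0$ in $\{r\mid P(l_0,r)>0\}$. Then $l_1\in L$ and $r_1\in R$.

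We claim that $P(l,r)>0$ for all $l\in L$ and $r\in R$. We use induction on the sum of the distances from $l$ to $l_0$ and from $r$ to $r_0$. If either distance is zero, the claim holds by definition. Otherwise, let $l^*$ and $r^*$ be the predecessors of $l$ and $r$ on shortest paths. By induction, $(l,r^*)$ and $(l^*,r)$ are in the support. Lemma~\ref{lem-rect} then shows that $(l,r)$ is as well.

We can therefore define a bilinear form $M$ on formal real linear combinations of elements of $L$ and of $R$ by
\[
M(l,r)=\log P(l,r).
\]
For a set $F$ of left variables, let $\mathcal D(F)$ be the span of the differences $l-\tilde l$ such that $l,\tilde l\in L$ agree outside $F$. Define $\mathcal D(F')$ from $R$ in the same way. Taking logarithms in Lemma~\ref{lem-basic}(2) gives
\begin{equation}\label{eq-orth}
M\bigl(\mathcal D(F_1),\mathcal D(F_2')\bigr)=0\quad\text{whenever $P$ satisfies }\ci{F_1}{F_2'}.
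\end{equation}

\emph{Operations on edges.} A \emph{left edge} is an ordered pair $e=(l,\tilde l)$ of elements of $L$ that agree outside $X$. In linear expressions, $e$ stands for $l-\tilde l$. For each left edge $e$ and each literal $i$, apply Lemma~\ref{lem-fano} to $(l,r_0)$ and $(\tilde l,r_0)$ and fix one choice of $\alpha$. Let $p$ and $q$ be the left values $(1100;\alpha00)$ and $(0011;\alpha00)$ obtained in this way.

Outside $U_i^-$, the value $p$ agrees with $l$ and $q$ agrees with $\tilde l$. Hence $p,q\in L$, and $\tau_ie:=(p,q)$ is again a left edge. Outside $U_i^+$, the value $p$ agrees with $\tilde l$ and $q$ agrees with $l$. Finally, the values $p$ obtained from $e$ for two literals $i$ and $j$ agree outside $u_iu_j$, and so do the values $q$. Therefore
\begin{equation}\label{eq-tau}
e-\tau_ie\in\mathcal D(U_i^-),\qquad e+\tau_ie\in\mathcal D(U_i^+),\qquad \tau_ie-\tau_je\in\mathcal D(u_iu_j).
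\end{equation}
Right edges $f$ and their images $\tau_if$ are defined symmetrically and satisfy the primed version of \eqref{eq-tau}.

\emph{The operators.} For a left edge $e$, let $\theta_e$ be the function $f\mapsto M(e,f)$ on the finite set of right edges. Its values are log odds ratios. Let $V$ be the span of all $\theta_e$. This space is finite-dimensional, and it is non-zero by \eqref{eq-violate}. For any function $\theta$ on right edges, put
\[
(T_i\theta)(f)=\theta(\tau_if).
\]
Each $T_i$ is linear. By (E1), \eqref{eq-orth}, and \eqref{eq-tau},
\[
M(e-\tau_ie,\,f+\tau_if)=0=M(e+\tau_ie,\,f-\tau_if).
\]
Subtracting and adding these equations gives
\[
M(e,\tau_if)=M(\tau_ie,f),\qquad M(\tau_ie,\tau_if)=M(e,f).
\]
The first identity says that $T_i\theta_e=\theta_{\tau_ie}$, so $T_i$ maps $V$ into itself. The second then says that $T_i^2=1$ on $V$. Moreover, for all literals $i$ and $k$,
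\[
M(\tau_ie,\tau_kf)=(T_kT_i\theta_e)(f).
\]
By \eqref{eq-orth} and \eqref{eq-tau}, the statements (E2) now give the following identities on $V$:
\[
(1-T_{\bar i})(1-T_i)=0=(1+T_{\bar i})(1+T_i).
\]
Their difference yields $T_{\bar i}=-T_i$. For a triple $(i,j,k)$, the statements (E3), together with $T_{\bar j}=-T_j$, give
\[
(1+T_k)(T_i-T_j)=0=(1-T_k)(T_i+T_j).
\]
Their sum yields $T_i=T_kT_j$. Hence the restrictions of the $T_i$ to $V$ solve $\Sigma$.
\end{proof}

\subsection{From Solutions to Counter-Models}

Suppose that $\Sigma$ is solvable. By Lemma~\ref{lem-finite}, we may fix a solution by orthogonal operators $T_i$ on a Euclidean space $V$ that generate a finite group $\Gamma$. Let $V_i^+$ and $V_i^-$ be the eigenspaces of $T_i$ for $1$ and $-1$. They are orthogonal complements, and $V_i^\pm=\im(T_i\pm1)$.

We realize the left variables as cosets in a finite group, in the manner of Chan and Yeung~\cite{CY}. The group must be chosen so that we know exactly which of its elements change only a given small set of variables. For this we use a finite version of the retractions onto special subgroups of a right-angled Coxeter group.

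Let $Y=\{u_i,v_i,w_i\mid i\in\Lambda\}$. Assign to each $y\in Y$ an involution $\eta_y$ in the group $\Gamma\times\mathbb F_2^4$, where the four binary coordinates are indexed by $x_0,\dots,x_3$:
\[
\eta_{u_i}=(T_i,1100),\qquad \eta_{v_i}=(-T_i,1010),\qquad \eta_{w_i}=(1,1001).
\]
Form the direct product of copies of $\Gamma\times\mathbb F_2^4$, one for each subset $Z\subseteq Y$. Let $g_y$ be the element whose $Z$-component is $\eta_y$ if $y\in Z$ and the identity otherwise. Each $g_y$ has order two, and $g_{u_i},g_{v_i},g_{w_i}$ commute for each $i$. For $K\subseteq Y$, let $G_K$ be the finite group generated by $\{g_y\mid y\in K\}$.

\begin{lemma}\label{lem-intersect}
$G_{K_1}\cap G_{K_2}=G_{K_1\cap K_2}$ for all $K_1,K_2\subseteq Y$.
\end{lemma}

\begin{proof}
Define an endomorphism $\pi_K$ of the direct product by $(\pi_Kg)_Z=g_{K\cap Z}$. It fixes $g_y$ for $y\in K$ and sends $g_y$ to the identity for $y\notin K$. Thus $\pi_{K_1}$ fixes $G_{K_1}$ pointwise and maps $G_{K_2}$ into $G_{K_1\cap K_2}$. This proves one inclusion, and the other is clear.
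\end{proof}

Let $z$ be a new central element of order two, and put $\Omega_K=G_K\times\{1,z\}$ and $\Omega=\Omega_Y$. Define a homomorphism
\[
(\rho,\xi):\Omega\to\Gamma\times\mathbb F_2^4
\]
by taking the $Y$-component on $G_Y$ and sending $z$ to $(-1,1111)$. Each $\omega\in\Omega$ determines values of the left variables. The value of $X$ is $\xi(\omega)$, and the value of $y\in Y$ is the coset $\Omega_{Y-y}\,\omega$.

Let $F$ be a set of left variables. By Lemma~\ref{lem-intersect}, the values determined by $g\omega$ and by $\omega$ agree outside $F$ if and only if $g$ belongs to the subgroup
\[
H(F)=\{g\in\Omega_{F\cap Y}\mid \xi(g)\text{ vanishes on }X-F\}.
\]
In particular $H(\emptyset)$ is trivial, so the left variables determine $\omega$. Inspecting the values of $\xi$, we also find
\begin{equation}\label{eq-H}
H(X)=\{1,z\},\qquad H(U_i^-)=\{1,g_{u_i}\},\qquad H(U_i^+)=\{1,g_{u_i}z\}.
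\end{equation}
Similarly, $H(u_iu_j)$ consists of the words of even length in $g_{u_i}$ and $g_{u_j}$, that is, of the powers of $g_{u_i}g_{u_j}$.

Fix a unit vector $\theta\in V$, put $\varphi(\omega)=\rho(\omega)\theta$, and define
\[
Q(\omega,\omega')=\exp\bigl(\varphi(\omega)\cdot\varphi(\omega')-1\bigr)\in(0,1].
\]
Let $P_Q$ be the measure on the left and right variables obtained by drawing $(\omega,\omega')\in\Omega^2$ with probability proportional to $Q$. The left variables are read from $\omega$ and the right variables from $\omega'$.

\begin{lemma}\label{lem-Q}
With $s$ and $t$ removed from the conditioning sets, $P_Q$ satisfies the Fano statements and the equation statements, and it violates $\ci{X}{X'}$.
\end{lemma}

\begin{proof}
Consider first a statement $\ci{F_1}{F_2'}$. Once its conditioning variables are fixed, the pair of group elements ranges over a product of cosets $H(F_1)\omega\times H(F_2)\omega'$. The log odds ratios on this product have the form
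\begin{equation}\label{eq-odds}
\bigl((\rho(g_1)-1)\varphi(\omega)\bigr)\cdot\bigl((\rho(g_2)-1)\varphi(\omega')\bigr),
\end{equation}
with $g_1\in H(F_1)$ and $g_2\in H(F_2)$. By Lemma~\ref{lem-basic}(2), the statement holds if and only if all these numbers vanish. For $F_1=F_2=X$, $g_1=g_2=z$, and $\omega=\omega'$, the number \eqref{eq-odds} equals $4$. Hence $\ci{X}{X'}$ is violated.

By \eqref{eq-H}, the image of $\rho(g)-1$ lies in $V_i^-$ for $g\in H(U_i^-)$ and in $V_i^+$ for $g\in H(U_i^+)$. This proves (E1). It also proves (E2), because $V_{\bar i}^\pm=V_i^\mp$. For $g\in H(u_iu_j)$, the operator $\rho(g)$ is a power of $T_iT_j$, so
\[
\im(\rho(g)-1)\subseteq\im(T_iT_j-1)=\im(T_i-T_j).
\]
If $(i,j,k)$ is a triple, then $T_i-T_j=(T_k-1)T_j$ has image $V_k^-$, and $T_i-T_{\bar j}=(T_k+1)T_j$ has image $V_k^+$. This proves (E3).

It remains to check the Fano statements. Since $Q$ is symmetric, it suffices to treat the left half. Fix a literal $i$ and drop it from the notation. Each of (F1)--(F7) conditions on all variables outside $Xuvw$, so we may fix the values of these variables. Then $\omega'$ is fixed, and the left group element ranges over the sixteen elements $g\omega$ with
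\[
g=g_u^{\alpha_1}g_v^{\alpha_2}g_w^{\alpha_3}z^\beta,\qquad \alpha_1,\alpha_2,\alpha_3,\beta\in\mathbb F_2.
\]
By Lemma~\ref{lem-intersect}, $g_y\notin\Omega_{Y-y}$. Hence, up to a renaming of the values of each variable,
\[
(x_0x_1x_2x_3;uvw)=(\alpha_1+\alpha_2+\alpha_3+\beta,\ \alpha_1+\beta,\ \alpha_2+\beta,\ \alpha_3+\beta;\ \alpha_1,\alpha_2,\alpha_3).
\]
These vectors form the binary Hamming code of length seven. Its minimum weight is three, and its words of weight three are the lines of the Fano plane:
\[
x_0x_1u,\quad x_2x_3u,\quad x_0x_2v,\quad x_1x_3v,\quad x_0x_3w,\quad x_1x_2w,\quad uvw.
\]

We use Lemma~\ref{lem-linear} to check that the uniform measure on this code satisfies (F1)--(F7). Each of (F1)--(F5) has the form $\ci{A}{B}_h$, where $Ah$ and $Bh$ are lines. The two coordinates outside $ABh$ are independent linear forms on the code. The words vanishing on them therefore form a space of dimension two, which is spanned by the two lines, as required. For (F6), no non-zero word is supported in $x_0uv$. For (F7), the only non-zero word supported in $ux_1x_3v$ is the line $x_1x_3v$.

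The conditional measure under $P_Q$ is this uniform measure reweighted by $Q(g\omega,\omega')$. Write $\varphi(\omega)=\varphi^++\varphi^-$ with $\varphi^\pm\in V^\pm$. Since $\rho(g)=T^{\alpha_1}(-T)^{\alpha_2}(-1)^\beta$, we have
\[
\varphi(g\omega)=(-1)^{\alpha_1+\beta}\varphi^-+(-1)^{\alpha_2+\beta}\varphi^+.
\]
The weight is therefore a positive function of $x_1$ times a positive function of $x_2$. No Fano statement omits $x_1$ or $x_2$. By Lemma~\ref{lem-basic}(3), all seven statements survive the reweighting.
\end{proof}

We now add $s$ and $t$ in such a way that the dependence between the halves disappears when either of them is omitted.

\begin{proposition}\label{prop-backward}
If $\Sigma$ has a solution, then $\mathcal C_\Sigma\not\models c_\Sigma$.
\end{proposition}

\begin{proof}
Draw $(\omega,\omega')\in\Omega^2$ with probability proportional to $1/Q(\omega,\omega')$, and read off the left and right variables. Given this pair, draw $s$ and $t$ independently. Each equals a blank symbol $*$ with probability $Q(\omega,\omega')$, and equals the pair $(\omega,\omega')$ itself otherwise. Let $P$ be the resulting measure.

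The variables other than $s$ and $t$ determine $(\omega,\omega')$, so $P$ satisfies $\ci{s}{t}$. Next, omit $s$ and condition on $t$. If $t\ne*$, all left and right variables are constant. If $t=*$, the pair $(\omega,\omega')$ is uniform on $\Omega^2$, so the left half is independent of the right half. In both cases $F_1$ is independent of $F_2'$ given the remaining left and right variables. Thus $P$ satisfies $\ci{F_1}{F_2'}_s$ and, by symmetry, $\ci{F_1}{F_2'}_t$.

The other antecedents and the consequence condition on both $s$ and $t$. If $s$ or $t$ is not blank, the left and right variables are constant and satisfy every statement. The event $s=t=*$ has positive probability, and given this event they are distributed according to $P_Q$. By Lemma~\ref{lem-Q}, $P$ is a counter-model.
\end{proof}

\section{Almost Saturated CI Statements -- Undecidability}

Combining the two directions gives the main result.

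\begin{theorem}\label{thm-main}
It is undecidable whether $\mathcal C\models c$, given a set $\mathcal C$ of almost saturated statements and a saturated statement $c$. This remains true for instances in which
\begin{enumerate}
\item[(1)] every statement has width at most nine;
\item[(2)] $\mathcal L(c)$ is contained in the semi-lattice of a single antecedent; and
\item[(3)] the implication holds for embedded multivalued dependencies, and for all measures that are uniform on their support.
\end{enumerate}
\end{theorem}

\begin{proof}
The instance $(\mathcal C_\Sigma,c_\Sigma)$ is computable from $\Sigma$. By Propositions~\ref{prop-forward} and~\ref{prop-backward}, it is valid if and only if $\Sigma$ has no solution. This is undecidable by Corollary~\ref{cor-systems}.

Property (1) can be read from Figure~\ref{fig-statements}. For (2), the antecedent is $\ci{X}{X'}_s$. For (3), note that the proof of Lemma~\ref{lem-rect} uses only exchanges. With $F_1=F_2=X$, it shows that every relation satisfying $\mathcal C_\Sigma$ also satisfies $c_\Sigma$. In particular, this applies to the support of any measure that satisfies $\mathcal C_\Sigma$. If the measure is uniform on its support, then it satisfies the saturated statement $c_\Sigma$ by Lemma~\ref{lem-basic}(2).
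\end{proof}

Implication from saturated antecedents is decidable \cite{GP,GNV}. We thus obtain the exact boundary.

\begin{corollary}
Let $d\ge0$. The implication problem for antecedents that omit at most $d$ variables each is decidable if and only if $d=0$.
\end{corollary}

Saturated antecedents also have a finite axiomatization, and an invalid implication from them always has a counter-model with two support points \cite{KS}. Nothing of either kind remains for $d=1$.

\begin{corollary}
The valid implications among almost saturated statements of width at most nine are not recursively enumerable. Hence no sound, recursively enumerable inference system derives all of them, even if derivations may use arbitrary statements and additional variables. Moreover, no computable function of $|S|$ bounds the domain sizes needed for counter-models.
\end{corollary}

\begin{proof}
For given domain sizes, the existence of a counter-model is a first-order sentence over the real field, and is decidable by Tarski's theorem. The invalid instances are therefore recursively enumerable. An enumeration of the valid instances, or a computable bound on the domain sizes, would give a decision procedure and contradict Theorem~\ref{thm-main}.
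\end{proof}

\begin{remark}
The complete inference system $\mathcal A$ of \cite{NVG} contains the unsound rule of \emph{strong union}, which enlarges the conditioning set. The statement $c_\Sigma$ follows from $\ci{X}{X'}_s$ by one application of this rule, which adds one variable. It is thus undecidable whether even one such step is justified by the other antecedents.
\end{remark}

\begin{remark}
For width at most nine, the lattice-exclusion criterion of \cite{NVG} runs in time polynomial in $n=|S|$. Implication relative to supermodular functions, which underlies the racing algorithm (Bouckaert and Studen\'y~\cite{BS}), can then be decided in polynomial time too. Indeed, suppose that a function satisfies the elementary supermodular inequalities among the sets $U$ with $|U|\ge n-9$. Extended by zero, it becomes supermodular after adding a large multiple of $\max(0,n-9-|U|)^2$. A linear program with $O(n^9)$ unknowns therefore suffices. The undecidable instances lie in the gap between these two efficient tests.
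\end{remark}

\section{Linear Measures -- Decidability}

By Theorem~\ref{thm-main}(3), our instances have no linear counter-models. We now show that every reduction must leave the class of linear measures. The reason is a small-model property, which becomes visible in the dual subspace arrangement.

\begin{theorem}\label{thm-linear}
Let $\mathcal C$ be a set of almost saturated statements, let $c$ be an arbitrary statement, and let $n=|S|$. If there is a linear counter-model, then there is one over the same field whose domains have dimension at most $n$. Moreover, it is decidable whether a linear counter-model exists.
\end{theorem}

\begin{proof}
Let $N\subseteq E=\bigoplus_{a\in S}E_a$ define a linear counter-model. Let $c=I(A_0,B_0|C_0)$, and let $D$ be the set of variables it omits. By Lemma~\ref{lem-linear}, there is a vector
\[
m\in N_{A_0B_0D}\quad\text{with}\quad m\notin N_{A_0D}+N_{B_0D}.
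\]
Let $\pi:E\to E/N$ be the quotient map. Let $W$ be the span of the $n$ vectors $\pi(m_a)$, where $m_a\in E_a$ are the components of $m$. Put $W_a=W\cap\pi(E_a)$ and
\[
\widetilde N=\Bigl\{q\in\bigoplus_{a\in S}W_a\ \Big|\ \sum_{a\in S}q_a=0\Bigr\}.
\]
We claim that the uniform measure on $\widetilde N$ is a counter-model.

Consider an antecedent $\ci{A}{B}_h$ and a vector $q\in\widetilde N_{ABh}$. Choose $e_a\in E_a$ with $\pi(e_a)=q_a$, taking $e_a=0$ outside $ABh$. Then $e\in N_{ABh}$. By Lemma~\ref{lem-linear}, some $e^*\in N_{Ah}$ agrees with $e$ on $A$. It follows that
\begin{equation}\label{eq-one}
\sum_{a\in A}q_a=-\pi(e^*_h)\in W\cap\pi(E_h)=W_h.
\end{equation}
Hence some vector of $\widetilde N_{Ah}$ agrees with $q$ on $A$, and so $q\in\widetilde N_{Ah}+\widetilde N_{Bh}$. For a saturated antecedent the same argument applies, and the sum in \eqref{eq-one} is zero. Thus $\widetilde N$ satisfies $\mathcal C$.

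The vector $(\pi(m_a))_{a\in S}$ lies in $\widetilde N_{A_0B_0D}$. If it belonged to $\widetilde N_{A_0D}+\widetilde N_{B_0D}$, then $\sum_{a\in A_0}\pi(m_a)$ would lie in $\sum_{a\in D}\pi(E_a)$. Some vector of $N_{A_0D}$ would then agree with $m$ on $A_0$, contrary to the choice of $m$. Thus $\widetilde N$ violates $c$, and the claim is proved.

It now suffices to search for $n$ subspaces $W_a$ of an $n$-dimensional space. Represent each as the column space of an $n\times n$ matrix. The condition of Lemma~\ref{lem-linear} is a relation among the numbers
\[
\dim\widetilde N_F=\sum_{a\in F}\dim W_a-\dim\sum_{a\in F}W_a.
\]
Being a counter-model is therefore a Boolean combination of polynomial equations, with integer coefficients, in the matrix entries. Such a combination is satisfiable over some finite field if and only if it is satisfiable over some algebraically closed field, since every non-zero finitely generated commutative ring has a finite residue field. The theory of algebraically closed fields is decidable, which completes the proof.
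\end{proof}

\begin{remark}
Almost saturation is used in \eqref{eq-one}. If two variables $h_1$ and $h_2$ were omitted, the sum would lie in $W\cap(\pi(E_{h_1})+\pi(E_{h_2}))$, which can be larger than $W_{h_1}+W_{h_2}$. Theorem~\ref{thm-linear} implies that validity is decidable on any family of almost saturated instances whose invalid members all have linear counter-models. Theorem~\ref{thm-main} therefore cannot be obtained by rewriting a vector-space reduction in a way that keeps its counter-models linear.
\end{remark}

\section{Conclusion and Future Work}

Measured by the number of omitted variables, the decidable part of the CI implication problem ends with the saturated statements. Allowing one omitted variable gives undecidability, even when the semi-lattices have bounded size. The hardness comes from the values of the probabilities, since our instances are valid for relations and the whole fragment is decidable for linear measures.

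Three questions remain open. We do not know the smallest width at which undecidability sets in, and nine is only an upper bound. Our counter-models have zeros, so the proof does not cover almost saturated statements relative to strictly positive measures. Finally, log odds ratios have no counterpart in a database relation, and we do not know whether implication is decidable for embedded multivalued dependencies that omit a single attribute.

\begin{thebibliography}{99}

\bibitem{BS} R.~R. Bouckaert and M.~Studen\'y. Racing algorithms for conditional independence inference. \emph{International Journal of Approximate Reasoning}, 45(2), 2007.

\bibitem{CY} T.~H. Chan and R.~W. Yeung. On a relation between information inequalities and group theory. \emph{IEEE Transactions on Information Theory}, 48(7), 2002.

\bibitem{CM} R.~Cleve and R.~Mittal. Characterization of binary constraint system games. In \emph{Proceedings of ICALP}, 2014.

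\bibitem{GP} D.~Geiger and J.~Pearl. Logical and algorithmic properties of conditional independence and graphical models. \emph{The Annals of Statistics}, 21(4), 1993.

\bibitem{GNV} M.~Gyssens, M.~Niepert, and D.~Van Gucht. On the completeness of the semigraphoid axioms for deriving arbitrary from saturated conditional independence statements. \emph{Information Processing Letters}, 114(11), 2014.

\bibitem{He} C.~Herrmann. On the undecidability of implications between embedded multivalued database dependencies. \emph{Information and Computation}, 122(2), 1995. Corrigendum in 204(12), 2006.

\bibitem{KS} B.~Kenig and D.~Suciu. Integrity constraints revisited: From exact to approximate implication. \emph{Logical Methods in Computer Science}, 18(1), 2022. arXiv:1812.09987.

\bibitem{KY} L.~K\"uhne and G.~Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

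\bibitem{Li} C.~T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. \emph{IEEE Transactions on Information Theory}, 69(6), 2023. arXiv:2205.11461.

\bibitem{Li2} C.~T. Li. A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107, 2024.

\bibitem{Ma} A.~I. Mal'cev. On isomorphic matrix representations of infinite groups. \emph{Matematicheskii Sbornik}, 8(50), 1940.

\bibitem{NVG} M.~Niepert, D.~Van Gucht, and M.~Gyssens. On the conditional independence implication problem: A lattice-theoretic approach. In \emph{Proceedings of UAI}, 2008. arXiv:0810.5717.

\bibitem{Sl} W.~Slofstra. The set of quantum correlations is not closed. \emph{Forum of Mathematics, Pi}, 7, 2019. Numbering as in arXiv:1703.08618.

\bibitem{St} M.~Studen\'y. Conditional independence relations have no finite complete characterization. In \emph{Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes}, volume~B. Kluwer, 1992.

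\bibitem{WBW} S.~K.~M. Wong, C.~J. Butz, and D.~Wu. On the implication problem for probabilistic conditional independency. \emph{IEEE Transactions on Systems, Man, and Cybernetics, Part A}, 30(6), 2000.

\end{thebibliography}

\end{document}
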